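\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bfseries On the Power of Public Rankings for\\ Truthful Maximin Share Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are to be divided, without payments, among $n$ agents with nonnegative additive valuations. We work in the public-rankings model of Amanatidis, Birmpas, and Markakis~\cite{ABM16}: each agent's ranking of the goods is known, and her values are private. Babaioff and Frosh~\cite{BF26} showed that for $n\geq3$ even randomized truthful mechanisms cannot guarantee more than $\frac9{10}$ of the maximin share (MMS) in this model. The best guarantees known for general $n$ were $\Theta(\frac1{\log n})$ for deterministic truthful mechanisms and $\frac16$ for mechanisms that are truthful in expectation.

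For every $n$ and every profile of public rankings, we give a \emph{deterministic} truthful mechanism that guarantees each of $n$ equally entitled agents $\frac n{2n-1}$ of her truncated proportional share (TPS), and hence more than half of her MMS. This is the best TPS factor achievable even without incentive constraints. Thus, once rankings are public, truthfulness costs nothing in the worst-case approximation of the TPS. The mechanism runs in polynomial time and asks each agent to make at most one choice between two bundles.

When the public ranking is common to all agents, as in the impossibility of Babaioff and Frosh, a second deterministic truthful mechanism guarantees $\frac47$ of the MMS for every $n$. No constant above $\frac12$ can be obtained for all $n$ through the TPS, or through allocation probabilities that depend only on rankings. For unequal public entitlements, we obtain deterministic truthful guarantees of $\frac14$ of the TPS with arbitrary public rankings, and the optimal constant $\frac12$ with a common public ranking.
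\end{abstract}

\section{Introduction}\label{sec:introduction}
A set of indivisible goods must be divided among $n$ agents with nonnegative additive valuations, and no money may change hands. We would like every agent to receive a large fraction of her fair share. We would also like no agent to gain by misreporting her values. Each goal is easy to meet on its own. This paper concerns how well they can be met together.

\paragraph{Share benchmarks.}
An agent's \emph{maximin share} (MMS)~\cite{Bud11} is the largest $\mu$ for which the goods can be split into $n$ bundles, each worth at least $\mu$ to her. It cannot always be given to all agents at once~\cite{KPW18}, although $\frac79$ of it can~\cite{HZ25}. The \emph{truncated proportional share} (TPS) of Babaioff, Ezra, and Feige~\cite{BEF22} is at least as large as the MMS. Its optimal approximation factor without incentive constraints is exactly $\frac n{2n-1}$~\cite{BEF22}.

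\paragraph{Private values and public rankings.}
When valuations are entirely private, deterministic truthfulness is very restrictive. With two agents and $m\geq2$ goods, all of which must be allocated, the optimal MMS factor is $1/\lfloor m/2\rfloor$~\cite{ABCM17}. Recent work therefore uses randomized mechanisms that are \emph{truthful in expectation} (TIE) and fair in every outcome. The guarantee of such mechanisms has risen from $\frac1n$~\cite{BT25} to $\Theta(\frac1{\log n})$~\cite{BFM26} and then to $\frac16$~\cite{MTW26}. The last two bounds hold for the TPS as well.

Another way to weaken the problem was proposed by Amanatidis, Birmpas, and Markakis~\cite{ABM16}. In their \emph{public-rankings model}, the designer knows the order in which each agent ranks the goods, but not her values. Any rule that ignores the values is then truthful. Such rules achieve $\Theta(\frac1{\log n})$ of the MMS~\cite{HS21}, and they cannot exceed $\frac1{H_n}$, where $H_n$ is the $n$-th harmonic number~\cite[Theorem 4.4]{ABM16}. A constant guarantee therefore requires the mechanism to act on reported values. To our knowledge, no deterministic truthful mechanism with a constant guarantee was known in this model.

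\paragraph{The remaining gap.}
Babaioff and Frosh~\cite{BF26} proved that for $n\geq3$ no TIE mechanism guarantees more than $\frac9{10}$ of the MMS. Their bound persists when all agents have the same public ranking. Private values are thus an obstacle in their own right, even when there is no ranking to lie about. The known results leave the size of this obstacle open.
\begin{quote}
\emph{When rankings are public, how much fairness does truthfulness cost, and is randomization needed for a constant guarantee?}
\end{quote}
We show that randomization is not needed, and that for the TPS with equal entitlements there is no worst-case cost at all.

\subsection{Our Results}
All our mechanisms are deterministic, allocate every good, and run in polynomial time. They visit the agents in a fixed order and let each one choose her final bundle from a short list.

\paragraph{The optimal TPS guarantee for arbitrary public rankings.}
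For every $n$ and every profile of public rankings, we guarantee $\frac n{2n-1}$ of the TPS to equally entitled agents (Theorem~\ref{thm:main}). An algorithm that knows all the values cannot guarantee more. The mechanism offers each agent the following choice:
\begin{quote}
\emph{Take your favorite remaining good, or take the bundle you would get by going last in round robin among the remaining agents.}
\end{quote}
The result also says something about information alone. Rankings give at most $\frac1{H_n}$ of the MMS, whereas rankings and one comparison per agent give more than $\frac12$.

\paragraph{More than half of the MMS for a common ranking.}
With equal entitlements and a common public ranking, lists of three bundles guarantee $\frac47$ of the MMS for every $n$ (Theorem~\ref{thm:common}). On the domain used by Babaioff and Frosh, the optimal truthful factor for $n\geq3$ therefore lies in $[\frac47,\frac9{10}]$, with or without randomization.

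The approach of~\cite{BFM26,MTW26} cannot reach this value, for two separate reasons. It proves guarantees for the TPS, whose optimal factor tends to $\frac12$. It also fixes the probability that an agent receives each good from the rankings alone. We show that such probabilities allow at most $\frac12$ of the MMS for $n\geq3$, and asymptotically at most $\frac{3-\sqrt5}2\approx0.382$ of the TPS (Proposition~\ref{prop:marginals}).

\paragraph{Unequal entitlements.}
For arbitrary public entitlements, we guarantee $\frac14$ of the TPS with arbitrary public rankings. With a common public ranking we guarantee $\frac12$, which is the best possible constant (Theorem~\ref{thm:weighted}).

\paragraph{What remains open.}
We do not determine the optimal truthful factor for the MMS. Our mechanisms also need the rankings in advance, so they do not improve the guarantees for private rankings.

\subsection{Proof Approach}
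Choosing from a list is truthful as long as the list does not depend on the chooser's report. The difficulty is fairness. A bundle must be handed out before later agents reveal anything about their values, and these agents may all rank the goods differently.

We reserve turns in a picking sequence for all agents, and arrange that every choice only \emph{deletes} turns. Deleting a turn can only improve the good obtained at each other turn. Consequently, a good that a later agent passed over when it was given away never becomes one that she needs. This lets us bound the rank of each good she is offered by counting surviving turns (Lemma~\ref{lem:rank}). The same lemma, applied to a different sequence, handles unequal entitlements.

For a common ranking, we describe a bundle by upper bounds on the ranks of its goods. This allows bundles that are denser than round robin among the low-ranked goods. A counting argument shows that every sequence of choices can be served.

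\subsection{Additional Related Work}
\paragraph{Other forms of public information.}
Babaioff, Feige, and Manaker Morag~\cite[Proposition 3]{BFM26} obtain a TIE guarantee of $\frac14$ of the MMS under a complementary assumption. Rankings are private, but it is known how many of each agent's top $n$ goods are individually insufficient for her. Cohen, Eden, Eden, and Vasilyan~\cite{CEEV24} design truthful mechanisms that give half of the MMS when a prediction is correct and retain a fallback guarantee otherwise. For two agents they use predicted rankings. For general $n$ their predictions also carry information about values.

\paragraph{Agents arriving online.}
Kulkarni, Mehta, and Shahkar~\cite{KMS25} and Zhou~\cite{Zho26} study agents who must be served on arrival and whose valuations come from a known list of types. Under adversarial arrivals, the achievable fraction tends to zero as the list grows. Our mechanisms also serve agents on arrival. They allow infinitely many valuations, but need to know the ranking of each future agent.

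\paragraph{Construction credit.}
The closest precursor is a mechanism of Amanatidis, Birmpas, and Markakis~\cite[Theorem 5.1]{ABM16} for two agents and four goods. When the agents share a favorite good, it lets the first choose between that good and her next two. Giving out single large goods and then running round robin is the nontruthful $\frac12$-MMS algorithm of Amanatidis, Markakis, Nikzad, and Saberi~\cite{AMNS17}. The properties in Lemma~\ref{lem:runs} are standard for picking sequences; see~\cite{CSS21} for related monotonicity results. Halpern and Shah~\cite{HS21} use deadlines on ranks for MMS approximation. Lemma~\ref{lem:greedy} is a classical fact about scheduling unit jobs, and the reductions in Lemma~\ref{lem:reduce} are standard as well (see, for example,~\cite{GMT19}). The example showing that $\frac n{2n-1}$ is optimal comes from~\cite{BEF22}. We include proofs of these facts for completeness.

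\subsection{Organization}
Section~\ref{sec:model} gives the definitions and formal statements. Section~\ref{sec:main} treats arbitrary public rankings, Section~\ref{sec:common} a common ranking, and Section~\ref{sec:weighted} unequal entitlements.

\section{Model and statement of results}\label{sec:model}
There are $n\geq2$ agents and a set $G$ of $m$ goods. Agent $i$ has a private nonnegative additive valuation $v_i$ and a public strict ranking $\succ_i$ of $G$. Her valuation is \emph{consistent} with the ranking: $g\succ_i g'$ implies $v_i(g)\geq v_i(g')$. Values may be tied, so our guarantees also cover the model of~\cite{BF26}, in which they strictly decrease along the ranking. The ranking is \emph{common} if all the $\succ_i$ coincide. Agent $i$ has a public entitlement $e_i>0$, and $\sum_ie_i=1$. Outside Theorem~\ref{thm:weighted} and Section~\ref{sec:weighted}, all entitlements equal $\frac1n$.

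\paragraph{Shares.}
The MMS and the TPS of agent $i$ are
\[
 \mu_i=\max_{(P_1,\ldots,P_n)}\min_j v_i(P_j),
 \qquad
 \tau_i=\max\Bigl\{t\geq0:\ e_i\sum_{g\in G}\min\{v_i(g),t\}\geq t\Bigr\},
\]
where $(P_1,\ldots,P_n)$ ranges over partitions of $G$. For equal entitlements $\tau_i\geq\mu_i$, because each part of an optimal partition is still worth at least $\mu_i$ after values are capped at $\mu_i$. The TPS for unequal entitlements is studied in~\cite{BEF24}. A mechanism is $\alpha$-MMS, or $\alpha$-TPS, if at every consistent profile each agent receives at least $\alpha$ times that share. For a randomized mechanism this must hold in every outcome.

\paragraph{Menu mechanisms.}
A deterministic mechanism is \emph{truthful} if no agent can increase her value by misreporting, whatever the others report. A \emph{menu mechanism} visits agents $1,\ldots,n$ in order. Agent $i<n$ faces a list of bundles of unallocated goods, determined by the public information and the earlier choices. She receives a listed bundle of largest reported value, with ties broken in a fixed way. Agent $n$ receives everything that is left.

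Every menu mechanism is truthful, since an agent's report does not affect her list. Because each agent moves once and selects her final bundle, it is even obviously strategy-proof in the sense of Li~\cite{Li17}. In the proofs we define a list for agent $n$ too. The bundle she receives contains every bundle on that list.

\begin{theorem}\label{thm:main}
For any number $n$ of equally entitled additive agents and any profile of public rankings, there is a deterministic truthful polynomial-time mechanism that is $\frac n{2n-1}$-TPS, and hence $\frac n{2n-1}$-MMS. It is a menu mechanism with two bundles per list. On $2n-1$ goods, no allocation rule guarantees a larger fraction of the TPS, whatever the rankings.
\end{theorem}

\begin{theorem}\label{thm:common}
For any number of equally entitled additive agents with a common public ranking, there is a deterministic truthful polynomial-time mechanism that is $\frac47$-MMS. It is a menu mechanism with three bundles per list.
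\end{theorem}

\begin{theorem}\label{thm:weighted}
For additive agents with arbitrary public entitlements and arbitrary public rankings, there is a deterministic truthful polynomial-time mechanism that is $\frac14$-TPS. If the public ranking is common, there is one that is $\frac12$-TPS, and no larger constant is achievable for all entitlements.
\end{theorem}

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll|cc}
\toprule
Public rankings&Entitlements&Share&Our guarantee&Upper bound, even for TIE\\\midrule
Arbitrary&Equal&TPS&$\frac n{2n-1}$&$\frac n{2n-1}$~\cite{BEF22}\\
Arbitrary&Equal&MMS&$\frac n{2n-1}$&$\frac9{10}$ for $n\geq3$~\cite{BF26}\\
Common&Equal&MMS&$\frac47$&$\frac9{10}$ for $n\geq3$~\cite{BF26}\\
Arbitrary&Arbitrary&TPS&$\frac14$&$\frac12$ over all $n$\\
Common&Arbitrary&TPS&$\frac12$&$\frac12$ over all $n$\\
\bottomrule
\end{tabular}
\end{center}

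\paragraph{Two inequalities.}
When analyzing agent $i$, we write $w_j$ for her value for the $j$-th good in her ranking of $G$, and set $w_j=0$ for $j>m$. Capped at $\tau_i$, her values sum to at least $\tau_i/e_i$, and the first $r$ goods contribute at most $r\tau_i$. Hence, for every integer $r\geq0$,
\begin{equation}\label{eq:tail}
 \sum_{j>r}w_j\geq\Bigl(\frac1{e_i}-r\Bigr)\tau_i.
\end{equation}
Next, let $u_1\geq u_2\geq\cdots\geq0$ be eventually zero, and let $\delta,\ell>0$ be real. Then
\begin{equation}\label{eq:sample}
 \sum_{j\geq1}u_j\leq\delta u_1+\ell\sum_{t\geq0}u_{\lceil\delta+t\ell\rceil}.
\end{equation}
Indeed, the left side is the integral of the nonincreasing function $x\mapsto u_{\lceil x\rceil}$ over $x>0$. This function is at most $u_1$ on $(0,\delta]$, and at most $u_{\lceil\delta+t\ell\rceil}$ on $(\delta+t\ell,\delta+(t+1)\ell]$.

\section{Arbitrary public rankings: \texorpdfstring{$\frac n{2n-1}$}{n/(2n-1)} TPS is achievable and best possible}\label{sec:main}
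We first describe a general way to turn a picking sequence into a menu mechanism. We then apply it to round robin.

\paragraph{Runs.}
A \emph{sequence} is a finite ordered list of distinct \emph{turns}, each owned by an agent. To \emph{run} a sequence on a set of goods, go through its turns in order. At each turn the owner takes her highest-ranked available good, or nothing if no good is available. A run uses only the public rankings.

\paragraph{The general construction.}
Fix a sequence $\sigma$. For each agent, fix some subsets of her turns, called her \emph{options}. Let $G_i$ be the set of unallocated goods when agent $i$ is visited, so $G_1=G$.

For an option $K$ of agent $i$, let $\sigma_i(K)$ be the subsequence of $\sigma$ formed by $K$ and \emph{all} turns of agents $i+1,\ldots,n$. Run $\sigma_i(K)$ on $G_i$, and put on agent $i$'s list the bundle of goods taken at the turns in $K$. Write $K_i$ for the option she chooses and $X_i$ for its bundle, and set $G_{i+1}=G_i\setminus X_i$. The picks of later agents in this run are only simulated. Those goods stay in $G_{i+1}$.

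\paragraph{The mechanism of Theorem~\ref{thm:main}.}
Let $\sigma$ be round robin with rounds $0,1,\ldots,m$:
\[
 (1,0),\ldots,(n,0),\quad(1,1),\ldots,(n,1),\quad\ldots,\quad(1,m),\ldots,(n,m),
\]
where turn $(i,t)$ belongs to agent $i$. She has two options:
\[
 \textsc{Single}=\{(i,0)\},\qquad\textsc{Wait}=\{(i,1),\ldots,(i,m)\}.
\]
The first gives her favorite good in $G_i$. The second gives her round-robin bundle in $G_i$ for the order $i+1,\ldots,n,i$. There are at most $2n$ runs, so the running time is polynomial.

\paragraph{Roadmap.}
Step 1 records two properties of runs. Step 2 uses them to bound the rank of every offered good by a count of turns, for any sequence $\sigma$. Step 3 evaluates this count for round robin. Step 4 shows that the two offered bundles cannot both be worth too little.

\paragraph{Step 1: removing turns does not hurt the other turns.}
\begin{lemma}\label{lem:runs}
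Consider a run, and a set $T$ of its turns.
\begin{enumerate}
\item[(a)] If we remove the turns in $T$ together with the goods taken at them, every other turn has the same outcome as before.
\item[(b)] If we remove only the turns in $T$, every good that was available at another turn is still available at that turn.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use induction along the sequence. At a surviving turn, the available set is the old available set minus the removed goods. It still contains the old pick if there was one, and it is empty otherwise.

For (b), let $A$ and $A'$ be the available sets in the old and new runs at the same point of the sequence. Initially $A=A'$, and we check that each turn preserves $A\subseteq A'$. At a turn in $T$, only $A$ can shrink. At another turn there is nothing to check if $A'$ is empty, so let $g$ be the owner's favorite good in $A'$. If $g\in A$, it is also her favorite in $A$, and it leaves both sets. If $g\notin A$, then $A\subseteq A'\setminus\{g\}$.
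\end{proof}

\paragraph{Step 2: the rank lemma.}
Fix an agent $i$, arbitrary earlier choices $K_1,\ldots,K_{i-1}$, and an option $K$ of agent $i$. Call a turn \emph{live} if it lies in $K_1\cup\cdots\cup K_{i-1}\cup K$ or belongs to an agent after $i$.

\begin{lemma}\label{lem:rank}
Suppose $\theta\in K$ is the $r$-th live turn in $\sigma$, and $r\leq m$. In the run of $\sigma_i(K)$ on $G_i$, agent $i$ takes at $\theta$ one of her $r$ highest-ranked goods in $G$.
\end{lemma}
The earlier agents' goods have all left $G_i$, including those taken at turns after $\theta$. The content of the lemma is that these later goods need not be counted.
\begin{proof}
For $h<i$, let $R_h$ be the run of $\sigma_h(K_h)$ on $G_h$. Let $R_i$ be the run of $\sigma_i(K)$ on $G_i$. The turn $\theta$ occurs in all of $R_1,\ldots,R_i$. Every comparison of goods below refers to $\succ_i$.

\emph{(i) The pick at $\theta$ never gets worse.}
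Run $R_{h+1}$ is obtained from $R_h$ in two stages. First remove the turns $K_h$ and the goods $X_h$ taken at them. By Lemma~\ref{lem:runs}(a), the outcome at $\theta$ is unchanged. Then remove the turns of agent $h+1$ that lie outside her option. These do not include $\theta$, so by Lemma~\ref{lem:runs}(b) the old pick at $\theta$ is still available there. It follows that if a good is taken at $\theta$ in $R_h$, then a good at least as high is taken at $\theta$ in $R_i$.

\emph{(ii) Every better good was taken at an earlier live turn.}
Call a good of $G$ \emph{blocking} if it ranks strictly above the good taken at $\theta$ in $R_i$. If nothing is taken there, call every good blocking. Let $g$ be a blocking good.

If $g\in G_i$, then $g$ is unavailable at $\theta$ in $R_i$. It was therefore taken at an earlier turn of $R_i$, and all turns of $R_i$ are live.

Otherwise $g\in X_h$ for some $h<i$, and $g$ was taken in $R_h$ at a turn of $K_h$. Suppose this turn comes after $\theta$. Then $g$ was available at $\theta$ in $R_h$, and agent $i$ took a higher good instead. By (i), she also takes a good higher than $g$ at $\theta$ in $R_i$. This contradicts the choice of $g$. So this turn of $K_h$ precedes $\theta$.

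\emph{(iii) Counting.}
We have assigned each blocking good to a live turn before $\theta$. A turn of $K_h$ can be assigned only its pick in $R_h$, and a turn of $R_i$ only its pick in $R_i$. The assignment is therefore injective, and there are at most $r-1$ blocking goods. Since $r-1<m$, some good is taken at $\theta$, and its rank is at most $r$.
\end{proof}
In terms of values, the $r$-th live turn, if it lies in $K$, contributes at least $w_r$ to the offered bundle. This holds for $r>m$ too, since then $w_r=0$.

\paragraph{Step 3: count the live turns of round robin.}
Suppose that $p$ of the agents before $i$ chose \textsc{Single}, and put $k=n-p\geq1$. The table counts live turns up to and including a given turn of agent $i$.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Owner&Option \textsc{Single}, turn $(i,0)$&Option \textsc{Wait}, turn $(i,t)$\\\midrule
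Each earlier agent who chose \textsc{Single}&$1$&$1$ (round $0$)\\
Each earlier agent who chose \textsc{Wait}&$0$&$t$ (rounds $1,\ldots,t$)\\
Agent $i$&$1$&$t$ (rounds $1,\ldots,t$)\\
Each later agent&$0$&$t$ (rounds $0,\ldots,t-1$)\\\midrule
Total&$p+1$&$p+kt$\\
\bottomrule
\end{tabular}
\end{center}
Let $U$ be agent $i$'s value for the better of her two bundles. Lemma~\ref{lem:rank} gives
\[
 U\geq w_{p+1}
 \qquad\text{and}\qquad
 U\geq\sum_{t\geq1}w_{p+kt}.
\]
The terms with $t>m$ are zero, so stopping after round $m$ loses nothing.

\paragraph{Step 4: one of the two bundles is good enough.}
Split the indices above $p$ into the first $k-1$ and consecutive blocks of length $k$. The $t$-th block starts at index $p+kt$. Inequality~\eqref{eq:tail} and Step 3 yield
\[
 k\tau_i\leq\sum_{j>p}w_j
 \leq(k-1)w_{p+1}+k\sum_{t\geq1}w_{p+kt}
 \leq(2k-1)U.
\]
Therefore $U\geq\frac k{2k-1}\tau_i\geq\frac n{2n-1}\tau_i$, as required.

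\paragraph{Optimality.}
Take $2n-1$ goods and any rankings. Give each agent consistent values in $[1,1+\varepsilon]$, which may be strictly decreasing. Every TPS is at least $\frac{2n-1}n$. In every allocation some agent has at most one good, and hence value at most $1+\varepsilon$. Letting $\varepsilon$ tend to zero rules out every factor above $\frac n{2n-1}$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\paragraph{Extension to inaccurate rankings.}
A menu mechanism remains truthful when reports are unrestricted. Moreover, the analysis above allowed arbitrary earlier choices. An agent's guarantee therefore depends only on the accuracy of her own ranking. If $v_i$ is not consistent with $\succ_i$, define $\underline v_i(g)=\min\{v_i(g'):g'\succeq_i g\}$. This valuation is consistent and is at most $v_i$. Applying Step 4 to it shows that agent $i$ still receives at least $\frac n{2n-1}$ times the TPS of $\underline v_i$.

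\section{A common ranking: a guarantee of \texorpdfstring{$\frac47$}{4/7} MMS}\label{sec:common}
Let the common ranking be $g_1\succ\cdots\succ g_m$. A \emph{request with deadline $D$} asks for one of $g_1,\ldots,g_D$. We \emph{serve} it with the unallocated good of largest index among these. Requests with deadlines above $m$ are ignored. Provided no request fails, a request with deadline $D$ thus contributes at least $w_D$ to the agent's value.

\paragraph{The mechanism.}
Each agent has three options: \textsc{Single}, \textsc{Pair}, and \textsc{Long}. Suppose these were chosen by $p$, $q$, and $z$ earlier agents, respectively. Put
\[
 k=n-p-q,\qquad y=z+1,\qquad
 \delta=\frac k2+y,\qquad
 \ell=\min\Bigl\{\frac k2+2y,\ \frac{3k}4+y\Bigr\}.
\]
Since $p+q+z\leq n-1$, we have $1\leq y\leq k$. Each option is a set of requests:
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
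\toprule
Option&First deadline&Second deadline&Tail deadlines\\\midrule
\textsc{Single}&$p+1$&--&--\\
\textsc{Pair}&$n-q-z$&$n+q+1$&--\\
\textsc{Long}&$n-q-z$&$2n-p-z$&$2n-p+\lceil\delta+t\ell\rceil$ for $t=0,1,2,\ldots$\\
\bottomrule
\end{tabular}
\end{center}
The bundle listed for an option is obtained by serving its requests, in increasing order of deadline, from the currently unallocated goods. This takes polynomial time.

\paragraph{Roadmap.}
Steps 1--3 show that every option can be served after every history, so that this is a menu mechanism. Step 4 bounds the MMS using the numbers of earlier \textsc{Single} and \textsc{Pair} choices. Step 5 compares this bound with the values of the three options.

\paragraph{Step 1: a sufficient condition for serving all requests.}
\begin{lemma}\label{lem:greedy}
Suppose that, for every $X\in\{1,\ldots,m\}$, at most $X$ requests have deadline at most $X$. Then no request fails, in whatever order the requests are served.
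\end{lemma}
\begin{proof}
Consider the first failure, at a request with deadline $D\leq m$. Let $X\geq D$ be the largest index such that $g_1,\ldots,g_X$ are all allocated. Each of these goods served a request with deadline at most $X$. This is immediate if $X=m$. Otherwise $g_{X+1}$ has been free throughout, so any request with a later deadline received a good of index above $X$. Together with the failed request, this gives $X+1$ requests with deadline at most $X$, a contradiction.
\end{proof}

\paragraph{Step 2: the tail requests are sparse.}
\begin{lemma}\label{lem:count}
Let $Z\geq1$ be an integer and let $k_1,\ldots,k_Z\geq Z$. For $1\leq y\leq Z$, set $\delta_y=\frac{k_y}2+y$ and $\ell_y=\min\{\frac{k_y}2+2y,\frac{3k_y}4+y\}$. For every real $x\geq0$, at most $x$ integer pairs $(y,t)$ with $1\leq y\leq Z$ and $t\geq0$ satisfy $\delta_y+t\ell_y\leq x$.
\end{lemma}
\begin{proof}
Decreasing $k_y$ can only increase the count, so assume $k_y=Z$ for all $y$. Then
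\[
 \delta_y=\frac Z2+y,\qquad\delta_y\leq\ell_y\leq\delta_y+\frac Z4.
\]
Write $N(x)$ for the number of pairs.

\emph{(i) The range $x\leq3Z$.}
Put $j=t+1$. A counted pair satisfies $j\delta_y\leq x$, that is, $y\leq\frac xj-\frac Z2$. If $x\leq Z$, only $j=1$ is possible, and $N(x)\leq x$. If $Z\leq x\leq3Z$, only $j\leq5$ is possible, and
\[
 N(x)\leq Z+\sum_{j=2}^5\max\Bigl\{0,\frac xj-\frac Z2\Bigr\}.
\]
The right side is convex in $x$. It equals $Z$ at $x=Z$, and it equals $(1+1+\frac12+\frac14+\frac1{10})Z<3Z$ at $x=3Z$. It is therefore at most $x$ on the whole interval.

\emph{(ii) The range $x\geq3Z$.}
A fixed $y$ contributes at most
\[
 1+\frac{x-\delta_y}{\ell_y}\leq\frac{x+Z/4}{\ell_y}\leq\frac{13x}{12\,\ell_y}
\]
pairs. Since $\ell_y$ increases with $y$,
\[
 \sum_{y=1}^Z\frac1{\ell_y}
 \leq\int_0^{Z/4}\frac{ds}{Z/2+2s}+\int_{Z/4}^Z\frac{ds}{3Z/4+s}
 =\frac{\ln2}2+\ln\frac74<0.91<\frac{12}{13}.
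\]
Hence $N(x)\leq x$ in this range too.
\end{proof}

\paragraph{Step 3: every sequence of choices can be served.}
Consider any sequence of at most $n$ choices, with $P$ choices of \textsc{Single}, $Q$ of \textsc{Pair}, and $Z$ of \textsc{Long}. We verify the condition of Lemma~\ref{lem:greedy}. The first and second deadlines fall into four groups:
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
Requests&Deadlines\\\midrule
First requests of \textsc{Single}&$1,\ldots,P$\\
First requests of \textsc{Pair} and \textsc{Long}&$n-Q-Z+1,\ldots,n$\\
Second requests of \textsc{Pair}&$n+1,\ldots,n+Q$\\
Second requests of \textsc{Long}&distinct values in $\{2n-P-Z+1,\ldots,2n\}$\\
\bottomrule
\end{tabular}
\end{center}
The values in the last row are distinct because $p+z$ strictly increases from one \textsc{Long} choice to the next. The four ranges are disjoint because $P+Q+Z\leq n$. Thus all these deadlines are distinct, and their number is $P+2(Q+Z)\leq2n-P$.

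Every tail deadline exceeds $2n-P$. For $X\leq2n-P$, the condition therefore follows from distinctness. For $X>2n-P$, put $x=X-(2n-P)$. Each agent who chose \textsc{Long} had $p\leq P$ and $k\geq n-P-Q\geq Z$. A tail request of hers with deadline at most $X$ satisfies
\[
 \delta+t\ell\leq X-2n+p\leq x.
\]
These agents have $y=1,\ldots,Z$, so Lemma~\ref{lem:count} bounds the number of such tail requests by $x$. In total, at most $2n-P+x=X$ requests have deadline at most $X$.

Applying this to any history followed by any one option shows that all three listed bundles exist.

\paragraph{Step 4: an upper bound on the MMS.}
Fix an agent $i$ with parameters $p,q,z,k,y$. For the analysis, append goods of value zero until there are at least $2n$ goods. This does not change $\mu_i$.
\begin{lemma}\label{lem:reduce}
We have $\displaystyle k\mu_i\leq\sum_{j=p+1}^{n-q}w_j+\sum_{j>n+q}w_j$.
\end{lemma}
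\begin{proof}
Suppose a sorted list of at least $N+1$ goods contains $N\geq2$ disjoint bundles, each of value at least $\mu_i$. We claim that $N-1$ such bundles remain after either of two deletions.

The first deletion removes the top good, which damages at most one bundle. The second removes the goods in positions $N$ and $N+1$. For this one, extend the bundles to a partition. Two of the first $N+1$ goods lie in the same bundle. Exchange those of the two that precede position $N$ with those of the goods in positions $N,N+1$ that are not among the two. No other bundle loses value, and the deletion now damages only this bundle.

Starting from $N=n$, apply the first deletion $p$ times and then the second $q$ times. This removes the original positions $1,\ldots,p$, followed by $\{n,n+1\},\{n-1,n+2\},\ldots,\{n-q+1,n+q\}$. The remaining goods contain $k$ disjoint bundles of value at least $\mu_i$.
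\end{proof}

\paragraph{Step 5: one of the three bundles is good enough.}
Define
\[
 a=w_{p+1},\quad b=w_{n-q-z},\quad c=w_{n+q+1},\quad d=w_{2n-p-z},\quad
 W=\sum_{t\geq0}w_{2n-p+\lceil\delta+t\ell\rceil}.
\]
Then $b\geq c\geq d$. The value $U$ of the best listed bundle satisfies
\[
 a\leq U,\qquad b+c\leq U,\qquad b+d+W\leq U.
\]
In particular, $c\leq U/2$. Split the goods counted in Lemma~\ref{lem:reduce} into three parts.
\begin{itemize}
\item The $k$ positions $p+1,\ldots,n-q$ have total value at most $(k-y)a+yb$, since the last $y$ of them start at $n-q-z$.
\item The $k$ positions $n+q+1,\ldots,2n-p$ have total value at most $(k-y)c+yd$, since the last $y$ of them start at $2n-p-z$.
\item The positions above $2n-p$ have total value at most $\delta d+\ell W$, by~\eqref{eq:sample}.
\end{itemize}
Add these bounds, and substitute $a\leq U$ and $W\leq U-b-d$:
\[
 k\mu_i\leq(k-y+\ell)U+(k-y)c-(\ell-y)b+(y+\delta-\ell)d.
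\]
The definition of $\ell$ gives $y\leq\ell\leq y+\delta$. We may therefore replace both $b$ and $d$ by $c$, obtaining
\[
 k\mu_i\leq(k-y+\ell)U+2\Bigl(\frac{3k}4+y-\ell\Bigr)c.
\]
The coefficient of $c$ is nonnegative, again by the definition of $\ell$. Using $c\leq U/2$,
\[
 k\mu_i\leq\Bigl(k-y+\ell+\frac{3k}4+y-\ell\Bigr)U=\frac{7k}4\,U.
\]
Thus $U\geq\frac47\mu_i$, which proves Theorem~\ref{thm:common}.\hfill$\square$

\paragraph{Separation from ordinal allocation probabilities.}
Say that a randomized mechanism has \emph{fixed marginals} on a common ranking if the probability that agent $i$ receives good $g$ is the same at all consistent profiles. The TIE mechanisms for private valuations in~\cite{BFM26,MTW26} have this property when ties are broken by the common ranking. For two agents, ordinal marginals limit the MMS factor to $\frac23$~\cite[Proposition 4]{BFM26}. For more agents the limit is lower.

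\begin{proposition}\label{prop:marginals}
Let $n\geq3$ agents have equal entitlements and a common ranking, with ties in values allowed. Consider a mechanism with fixed marginals for each number of goods. If it is $\alpha$-MMS for every $m$, then $\alpha\leq\frac12$. If it is $\alpha$-TPS for every $m$, then $\alpha\leq\frac{3-\sqrt5}2+\frac2n$.
\end{proposition}
\begin{proof}
We may assume $0<\alpha\leq1$. Let $m\geq n$. Some agent receives at most $\frac{n-1}n$ of the first $n-1$ goods in expectation. Let her value each of these at $m-n+1$ and every other good at $1$. Both of her shares are at least $m-n+1$. Let all other agents value every good at $1$.

With positive probability, she receives none of the first $n-1$ goods. If fairness forces each other agent to receive at least two goods, such an outcome gives
\begin{equation}\label{eq:marginals}
 \alpha(m-n+1)\leq m-2(n-1).
\end{equation}
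For the MMS, suppose $\alpha>\frac12$ and take $m=2n$. The other agents have MMS $2$ and need two goods each. Then~\eqref{eq:marginals} gives $\alpha\leq\frac2{n+1}\leq\frac12$, a contradiction.

For the TPS, take $m=\lfloor n/\alpha\rfloor+1$. The other agents have TPS $\frac mn>\frac1\alpha$ and again need two goods each. Now~\eqref{eq:marginals} gives $(2-\alpha)(n-1)\leq(1-\alpha)(\frac n\alpha+1)$. Rearranging,
\[
 3\alpha-1-\alpha^2\leq\frac{\alpha(3-2\alpha)}n\leq\frac2n.
\]
The left side vanishes at $\frac{3-\sqrt5}2$ and has derivative at least $1$ on $[0,1]$. The bound follows.
\end{proof}

\section{Unequal entitlements: \texorpdfstring{$\frac14$}{1/4} TPS, and \texorpdfstring{$\frac12$}{1/2} for a common ranking}\label{sec:weighted}
Number the agents so that $e_1\geq\cdots\geq e_n$. Both mechanisms visit them in this order. As before, $U$ denotes the value of the best bundle on the current agent's list.

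\paragraph{The mechanism for arbitrary public rankings.}
We use the general construction of Section~\ref{sec:main}. Give agent $j$ a turn $(j,0)$ at time $\frac1{2e_j}$, and turns $(j,t)$ at times $\frac t{e_j}$ for $t=1,\ldots,m$. Let $\sigma$ list the turns by time, breaking ties in favor of the smaller agent index. The options are again $\textsc{Single}=\{(j,0)\}$ and $\textsc{Wait}=\{(j,1),\ldots,(j,m)\}$.

\paragraph{Step 1: count the live turns.}
Fix agent $i$. Suppose $p$ earlier agents chose \textsc{Single}. Let $E$ be the total entitlement of the earlier agents who chose \textsc{Wait}, and let $L$ be that of the later agents. Put
\[
 s=\Bigl\lfloor\frac E{2e_i}\Bigr\rfloor,\qquad
 \lambda=\frac{E+e_i+2L}{e_i},\qquad
 k=\frac{E+e_i+L}{e_i}.
\]
Both $\lambda$ and $k$ exceed $s$, and $\lambda\geq1$. Each earlier agent has entitlement at least $e_i$, so $k\leq\frac1{e_i}-p$.

Up to time $T$, an earlier agent $h$ who chose \textsc{Wait} has at most $e_hT$ live turns. A later agent $j$ has none if $e_jT<\frac12$, and at most $1+\lfloor e_jT\rfloor$ otherwise. In both cases she has at most $2e_jT$. Moreover, no turn of a later agent precedes $(i,0)$.

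Hence, under \textsc{Single}, turn $(i,0)$ is among the first $p+s+1$ live turns. Under \textsc{Wait}, turn $(i,t)$ is among the first $p+\lceil t\lambda\rceil$. Lemma~\ref{lem:rank} gives
\[
 U\geq w_{p+s+1}
 \qquad\text{and}\qquad
 U\geq\sum_{t\geq1}w_{p+\lceil t\lambda\rceil}.
\]

\paragraph{Step 2: compare with the TPS.}
Apply~\eqref{eq:tail} with $r=p+s$. Then apply~\eqref{eq:sample} to $u_j=w_{p+s+j}$, with $\delta=\lambda-s$ and $\ell=\lambda$. This gives
\[
 (k-s)\tau_i\leq\sum_{j>p+s}w_j\leq(2\lambda-s)U.
\]
Finally,
\[
 2\lambda+3s\leq\frac{\frac72E+2e_i+4L}{e_i}\leq4k,
\]
so $2\lambda-s\leq4(k-s)$. Therefore $U\geq\frac14\tau_i$.

\paragraph{Strengthening for a common ranking.}
Let $B_i=\sum_{j\geq i}e_j$ and $\beta_i=e_i/B_i\leq1$. List the unallocated goods $G_i$ in the common order. Offer agent $i$ two bundles: the first good of this list, and the goods in positions $\lceil t/\beta_i\rceil$ for $t\geq1$. Positions beyond the end of the list are ignored.

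Write $\widehat v_j$ for the additive valuation with $\widehat v_j(g)=\min\{v_j(g),\tau_j\}$. We claim that
\begin{equation}\label{eq:invariant}
 \widehat v_j(G_i)\geq\frac{B_i}{e_j}\tau_j\qquad\text{for all }j\geq i.
\end{equation}
For $i=1$ this follows from the definition of the TPS. Assume it for $i$, and let $j>i$. If agent $i$ takes the first good, then $\widehat v_j$ drops by at most $\tau_j\leq\frac{e_i}{e_j}\tau_j$. If she takes the other bundle, she takes $\lfloor\beta_ix\rfloor$ of the first $x$ goods of $G_i$, for every $x\leq|G_i|$. Since $\widehat v_j$ is nonincreasing along the list, summation by parts bounds the loss by $\beta_i\widehat v_j(G_i)$. As $B_{i+1}=B_i-e_i=(1-\beta_i)B_i$, both choices give~\eqref{eq:invariant} for $i+1$.

Now use~\eqref{eq:invariant} with $j=i$, and apply~\eqref{eq:sample} to agent $i$'s values on $G_i$ with $\delta=\ell=1/\beta_i$:
\[
 \frac{\tau_i}{\beta_i}\leq v_i(G_i)\leq\frac{2U}{\beta_i}.
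\]
Thus $U\geq\frac12\tau_i$. No larger constant holds for all entitlements, since with equal entitlements the optimal factor $\frac n{2n-1}$ tends to $\frac12$. This proves Theorem~\ref{thm:weighted}.\hfill$\square$

\section*{AI disclosure}
This article, including its proofs, was produced by an AI system (Claude), starting from the paper of Babaioff and Frosh~\cite{BF26}. It has not been independently refereed.

\begin{thebibliography}{AMNS17}
\bibitem[ABCM17]{ABCM17} G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \emph{EC}, 2017.
\bibitem[ABM16]{ABM16} G.~Amanatidis, G.~Birmpas, and E.~Markakis. On truthful mechanisms for maximin share allocations. In \emph{IJCAI}, 2016. arXiv:1605.04026.
\bibitem[AMNS17]{AMNS17} G.~Amanatidis, E.~Markakis, A.~Nikzad, and A.~Saberi. Approximation algorithms for computing maximin share allocations. \emph{ACM Transactions on Algorithms}, 2017.
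\bibitem[BEF22]{BEF22} M.~Babaioff, T.~Ezra, and U.~Feige. On best-of-both-worlds fair-share allocations. In \emph{WINE}, 2022.
\bibitem[BEF24]{BEF24} M.~Babaioff, T.~Ezra, and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. \emph{Mathematics of Operations Research}, 2024.
\bibitem[BF26]{BF26} M.~Babaioff and G.~Frosh. On the limitations of truthful maximin share approximation. arXiv:2611.41740, 2026.
\bibitem[BFM26]{BFM26} M.~Babaioff, U.~Feige, and N.~Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. In \emph{FOCS}, 2026. arXiv:2604.27211.
\bibitem[BT25]{BT25} X.~Bu and B.~Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. In \emph{FOCS}, 2025.
\bibitem[Bud11]{Bud11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 2011.
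\bibitem[CEEV24]{CEEV24} I.~R.~Cohen, A.~Eden, T.~Eden, and A.~Vasilyan. Plant-and-steal: Truthful fair allocations via predictions. In \emph{NeurIPS}, 2024.
\bibitem[CSS21]{CSS21} M.~Chakraborty, U.~Schmidt-Kraepelin, and W.~Suksompong. Picking sequences and monotonicity in weighted fair division. \emph{Artificial Intelligence}, 2021.
\bibitem[GMT19]{GMT19} J.~Garg, P.~McGlaughlin, and S.~Taki. Approximating maximin share allocations. In \emph{SOSA}, 2019.
\bibitem[HS21]{HS21} D.~Halpern and N.~Shah. Fair and efficient resource allocation with partial information. In \emph{IJCAI}, 2021. arXiv:2105.10064.
\bibitem[HZ25]{HZ25} X.~Huang and S.~Zhou. An FPTAS for 7/9-approximation to maximin share allocations. Preprint, 2025.
\bibitem[KMS25]{KMS25} P.~Kulkarni, R.~Mehta, and P.~Shahkar. Online fair division: Towards ex-post constant MMS guarantees. In \emph{EC}, 2025.
\bibitem[KPW18]{KPW18} D.~Kurokawa, A.~D.~Procaccia, and J.~Wang. Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 2018.
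\bibitem[Li17]{Li17} S.~Li. Obviously strategy-proof mechanisms. \emph{American Economic Review}, 2017.
\bibitem[MTW26]{MTW26} M.~Ma, B.~Tao, and F.~Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
\bibitem[Zho26]{Zho26} Z.~Zhou. Sharp asymptotics for online maximin share allocation with known types. arXiv:2611.31732, 2026.
\end{thebibliography}
\end{document}
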